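# Approximating permanents of positive definite matrices with a given spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ positive semidefinite Hermitian matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, of which $k$ lie outside $[1/2,2]$, and let $F=\sum_{\lambda_i<1}(1-\lambda_i)^2$. We approximate $\operatorname{per}A$ within relative error $\epsilon$ by a randomized algorithm in $n^{O(k)}e^{O(F)}(n/\epsilon)^{O(1)}$ operations. Hence the fully polynomial randomized approximation scheme (FPRAS) known for eigenvalues in $[1,2]$ extends to eigenvalues in $[1,\,2+O(\sqrt{\ln n/n})]$ with a bounded number of arbitrary non-negative exceptions. Conversely, for every positive rational spectrum, matrices with that spectrum encode 3-SAT instances whose size is, up to a factor polylogarithmic in $n$, the least value of $k+F$ obtainable by rescaling.

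## 1. Introduction and main results

The *permanent* of an $n\times n$ complex matrix $A=(a_{ij})$ is the sum
$$\operatorname{per}A=\sum_{\phi\in S_n}\prod_{j=1}^n a_{j\phi(j)}$$
over all permutations $\phi$ of $\{1,\dots,n\}$. We consider positive semidefinite Hermitian matrices, for which $\operatorname{per}A\ge0$. Anari et al. [A+17] approximated such permanents in polynomial time within a simply exponential factor, and Meiburg [Me23] proved that approximation within any constant factor is NP-hard. By [E+24] and [AE26], the best factor for deterministic polynomial time algorithms is $e^{(0.577\ldots+o(1))n}$, unless P $=$ NP. Accurate approximation therefore requires further assumptions.

Barvinok [Ba20] showed that if all eigenvalues of $A$ lie in $[1,2]$, then $\operatorname{per}A$ is the integral of a log-concave function, and so admits an FPRAS. Lim and Oh [LO23] applied log-concavity to related quantities of linear optics. In this paper we weaken the assumption of [Ba20], and determine, up to a polylogarithmic factor in the exponent, how the cost of approximation depends on the spectrum.

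We write $t_+=\max\{t,0\}$, and $A\succeq B$ if $A-B$ is positive semidefinite. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. Constants in the $O$ notation are absolute, and $n\ge3$. To *approximate $Q\ge 0$ within relative error $\epsilon$* is to output $X$ such that $|X-Q|\le\epsilon Q$ with probability at least $3/4$. We count operations with real numbers, allowing elementary functions, random samples and spectral decompositions. Precision is discussed at the end of Section 2.7.

Our main result is as follows.

**(1.1) Theorem.** *Let $A$ be an $n\times n$ positive semidefinite Hermitian matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. Let $k$ be the number of eigenvalues outside $[1/2,2]$ and let*
$$F=\sum_{i=1}^n(1-\lambda_i)_+^2 .$$
*There is a randomized algorithm which, given $A$ and $0<\epsilon<1$, approximates $\operatorname{per}A$ within relative error $\epsilon$ in*
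$$n^{O(k)}\,e^{O(F)}\,(n/\epsilon)^{O(1)}$$
*operations.*

The matrices of [Ba20] are those with $k=F=0$. Theorem 1.1 gives an FPRAS whenever $k=O(1)$ and $F=O(\ln n)$. Such matrices may be singular or arbitrarily ill-conditioned.

Suppose that all but $k_0$ eigenvalues lie in $[1,2+\delta]$, where $0\le\delta\le2$. Then the matrix $A/(1+\delta/2)$ has $k\le k_0$ and $F\le k_0+n\delta^2/4$. This gives the following.

**(1.2) Corollary.** *Fix $k_0$ and $c>0$. There is an FPRAS for permanents of $n\times n$ positive semidefinite matrices with all but at most $k_0$ eigenvalues in $[1,\,2+c\sqrt{\ln n/n}\,]$.*

In general, we should rescale $A$ in the best possible way. For a vector $\lambda=(\lambda_1,\dots,\lambda_n)$ of positive numbers, let
$$\sigma(\lambda)=\min_{t>0}\left(\#\{i:\ \lambda_i>2t\}+\sum_{i=1}^n\Bigl(1-\frac{\lambda_i}{t}\Bigr)_+^2\right).$$
The minimum is attained at one of the points $t=\lambda_i/2$, and $0\le\sigma(\lambda)\le n$. An eigenvalue below $t/2$ contributes at least $1/4$ to the sum. Hence $\sigma(\lambda)$ is within a factor of $5$ of the least value of $k+F$ over all rescalings, and for matrices with spectrum $\lambda$ the algorithm needs
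$$n^{O(\sigma(\lambda))}(n/\epsilon)^{O(1)}$$
operations. Our second result is a converse, which holds for each positive rational spectrum separately.

**(1.3) Theorem.** *There are an absolute constant $\gamma$ and a deterministic polynomial time algorithm with the following property. The input is a vector $\lambda$ of $n$ positive rational numbers and a non-empty 3-CNF formula with at most $S=\sigma(\lambda)/\ln^{\gamma}n$ clauses. The output is a rational symmetric matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a rational $\tau>0$ such that*

1. *if the formula is satisfiable, then $\operatorname{per}A\ge\tau$;*
2. *if it is not, then $\operatorname{per}A\le e^{-S}\tau$.*

**(1.4) Consequences.** Let $\lambda^{(n)}$ be a sequence of positive rational spectra, computable in time polynomial in $n$, and let $\sigma_n=\sigma(\lambda^{(n)})$. Consider the problem of approximating $\operatorname{per}A$ within relative error $0.1$ for matrices with these spectra.

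If $\sigma_n\le\ln^{O(1)}n$, the problem is solvable in quasi-polynomial time. If $\sigma_n\ge n^\eta$ for some $\eta>0$ and all large $n$, it is NP-hard. For example, if half of the eigenvalues equal $1$ and half equal $2+\delta$, where $0<\delta\le1$, then $\sigma\ge n\delta^2/18$. So the problem in Corollary 1.2 becomes NP-hard when $\sqrt{\ln n/n}$ is replaced by $n^{-1/2+\eta}$.

For intermediate growth, assume that $\sigma_n\ge\ln^{\gamma+2}n$ and $\sigma_{n+1}=O(\sigma_n)$ for large $n$. Given a formula with $s$ clauses, take the least $n$ with $\sigma_n\ge s\ln^\gamma n$. An algorithm with running time $n^{O(1)}\exp(\sigma_n/\ln^{\gamma+1}n)$ would decide the formula in time $e^{o(s)}$. This contradicts the randomized Exponential Time Hypothesis, see [I+01]. We do not remove the polylogarithmic gap between the exponents. In particular, we do not locate the exact boundary between polynomial and quasi-polynomial time.

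**(1.5) The method.** The plan of the algorithm comes from the work of Koehler, Lee and Risteski [K+22] on Ising models. One integrates over the directions of the large eigenvalues and treats the small ones by importance sampling from a recentered measure. In [K+22], the cost of the second step is exponential in the *sum* of the deviations of the small eigenvalues, divided by a margin separating the bulk of the spectrum from the threshold. The main new ingredient here is Lemma 2.5, which gives the sum of the *squares* of small deviations and needs no margin. This is what allows the algorithm to match Theorem 1.3. A window of width about $n^{-1/2}$ also occurs for dense Ising models, see [G+26] and the references there.

The encoding of not-all-equal constraints by linear forms in the proof of Theorem 1.3 adapts an idea of [Me23].

## 2. Proofs

**(2.1) The integral formula.** For $A\succeq0$, let $\mu_A$ be the distribution of $A^{1/2}\zeta$, where $\zeta\in\mathbb C^n$ has the standard Gaussian density $\pi^{-n}e^{-\|\zeta\|^2}$. For $m\in\mathbb C^n$, put
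$$Q_A(m)=\int\prod_{j=1}^n|m_j+z_j|^2\,d\mu_A(z).$$
The Wick formula says that $\operatorname{per}A=Q_A(0)$, see Section 3.1.4 of [Ba16]. Since $\mu_{A+T}$ is the convolution of $\mu_A$ and $\mu_T$, for $A,T\succeq0$ we have
$$\operatorname{per}(A+T)=\int Q_A(m)\,d\mu_T(m).\tag{2.1.1}$$
The parts of $\prod_j(z_j+\sqrt t\,m_j)$ of different degrees in $m$ are orthogonal with respect to $\mu_T$. Therefore $\operatorname{per}(A+tT)$ is a polynomial in $t$ with non-negative coefficients. In particular, the permanent is monotone with respect to $\succeq$ on positive semidefinite matrices.

For the principal submatrix $A_J$ of $A\succeq0$ with index set $J$, we have
$$\operatorname{per}A_J\prod_{j\notin J}a_{jj}\ \le\ \operatorname{per}A\ \le\ (2n)^{n-|J|}\operatorname{per}A_J\prod_{j\notin J}a_{jj}.\tag{2.1.2}$$
The lower bound is a case of Lieb's inequality [Li66]. For the upper bound, use $|(A^{1/2}\zeta)_j|^2\le a_{jj}\|\zeta\|^2$ for $j\notin J$. If $p$ is a homogeneous complex polynomial of degree $n-d$, integration in polar coordinates gives
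$$\mathbf E\,\|\zeta\|^{2d}|p(\zeta)|^2=(2n-d)\cdots(2n-1)\,\mathbf E|p(\zeta)|^2,$$
and the bound follows.

**(2.2) Two random vectors.** Fix a matrix $B$ with $0\preceq B\preceq I$ and a vector $m\in\mathbb C^n$. We have $Q_I(x)=\prod_j(1+|x_j|^2)$, and hence
$$Q_{I+B}(m)=\int\prod_{j=1}^n\bigl(1+|m_j+z_j|^2\bigr)\,d\mu_B(z).\tag{2.2.1}$$
Let $L$ be the range of $B$, and let $B^{-1}$ denote the inverse of $B$ on $L$. Let $x$ be a random point of $m+L$ with density proportional to $e^{-U}$, where
$$U(x)=q(x)+\sum_{j=1}^nV(x_j),$$
$$q(x)=(x-m)^*B^{-1}(x-m)-\|x\|^2,\qquad V(w)=|w|^2-\ln(1+|w|^2).$$
The function $q$ is convex on $m+L$ because $B\preceq I$. With $a=|w|^2$, the eigenvalues of the Hessian of $V$ on $\mathbb C=\mathbb R^2$ are
$$\frac{2a}{1+a}\qquad\text{and}\qquad\frac{2a}{1+a}+\frac{4a}{(1+a)^2},$$
and both lie in $[0,3]$. Thus $U$ is convex. For $m=0$ this is the observation of [Ba20].

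Given $x$, choose $y_1,\dots,y_n\in\mathbb C$ independently with densities
$$\frac{|x_j+y_j|^2e^{-|y_j|^2}}{\pi(1+|x_j|^2)},$$
and put $z=x+y$. A similar decomposition of spin systems is used in [BB19]. The law of $(x-m,y)$ is $\mu_B\times\mu_I$ reweighted by $\prod_j|z_j|^2$, so $z$ has density
$$\frac{\prod_j|z_j|^2\,\exp\bigl(-(z-m)^*(I+B)^{-1}(z-m)\bigr)}{\pi^n\det(I+B)\,Q_{I+B}(m)}.\tag{2.2.2}$$
We write $\mathbf E_m$ for the expectation when the dependence on $m$ matters.

Define vectors $g,u\in\mathbb C^n$ and $v\in\mathbb R^n$, depending on $x$, by
$$g_j=\frac{x_j}{1+|x_j|^2},\qquad u_j=x_j-g_j=\tfrac12\nabla V(x_j),\qquad v_j=\frac1{(1+|x_j|^2)^2}.$$
Completing the square, for $t\in\mathbb C$ we get
$$\mathbf E\bigl(e^{2\operatorname{Re}\bar ty_j}\mid x\bigr)=e^{|t|^2}\frac{1+|x_j+t|^2}{1+|x_j|^2}=e^{|t|^2}\Bigl(1+2\operatorname{Re}\bar tg_j+\frac{|t|^2}{1+|x_j|^2}\Bigr).$$
Hence, conditionally on $x$, the vector $\xi=y-g$ has independent coordinates and
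$$\mathbf E\,\xi_j=0,\qquad \mathbf E|\xi_j|^2=1+v_j\le2,\qquad \mathbf E\,e^{2\operatorname{Re}t^*\xi}\le e^{2\|t\|^2}\quad(t\in\mathbb C^n).\tag{2.2.3}$$

Substitute $z=B^{1/2}\zeta$ in (2.2.1). The integrand, including the Gaussian density, is log-concave in $\zeta$. After division by its value at $0$, it lies between the two functions $\exp(-\|\zeta\|^2\pm\sqrt n\|\zeta\|)$, since $\ln(1+|w|^2)$ is 1-Lipschitz. For a log-concave function with such bounds, the algorithms of [LV06], [LV07] approximate the integral within relative error $\epsilon$, and sample from the corresponding density within total variation distance $\epsilon$, in $(n/\epsilon)^{O(1)}$ operations. Given $x$, we sample $y_j$ by rejection, using $|x_j+y_j|^2\le2|x_j|^2+2|y_j|^2$.

Thus we can approximate $Q_{I+B}(m)$, and sample $x$ and $z$, in polynomial time uniformly in $m$.

The function $U$ need not be strongly convex. Nevertheless, $u$ and $v$ are well concentrated. The proof uses Maurey's argument [Ma91].

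**(2.3) Lemma.** *Let $f$ be a convex polynomial of degree at most $2$ on $\mathbb C^n\times\mathbb R^n=\mathbb R^{3n}$. Then*
$$\ln\mathbf E\,e^{-f(u,v)}\le-\mathbf Ef(u,v)+8\,\mathbf E\|\nabla f(u,v)\|^2.$$
*Moreover, for every $w\in\ker B$,*
$$\mathbf E|w^*(u-\mathbf Eu)|^2\le32\|w\|^2\qquad\text{and}\qquad\mathbf E|w^*(z-\mathbf Ez)|^2\le34\|w\|^2.\tag{2.3.1}$$

*Proof.* Take $x,x'\in m+L$, let $p=(x+x')/2$, and put $\Delta_j=V(x_j)+V(x_j')-2V(p_j)$. We bound $\Delta_j$ from below in two ways.

Since $V$ is convex with 3-Lipschitz gradient,
$$V(x_j)\ge V(p_j)+\langle\nabla V(p_j),x_j-p_j\rangle+\tfrac16|\nabla V(x_j)-\nabla V(p_j)|^2.$$
Adding the same inequality for $x_j'$, we get $\Delta_j\ge|u_j-u_j'|^2/3$.

Next, let $\alpha=1+|x_j|^2$, $\alpha'=1+|x_j'|^2$ and $r=(\alpha-\alpha')/(\alpha+\alpha')$. The function $V(w)$ increases with $|w|$, and $1+|p_j|^2\le(\alpha+\alpha')/2$. Therefore
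$$\Delta_j\ge\ln\frac{(\alpha+\alpha')^2}{4\alpha\alpha'}=-\ln(1-r^2)\ge r^2.$$
Also $|v_j-v_j'|=|r|(1/\alpha+1/\alpha')^2\le4|r|$, so $\Delta_j\ge|v_j-v_j'|^2/16$.

Averaging the two bounds and using the convexity of $q$, we obtain
$$U(x)+U(x')-2U(p)\ge\tfrac1{32}\|(u,v)-(u',v')\|^2.$$
Let $h=f-8\|\nabla f\|^2$. By the convexity of $f$,
$$h(u,v)-f(u',v')\le\tfrac1{32}\|(u,v)-(u',v')\|^2\le U(x)+U(x')-2U(p).$$
The Prékopa–Leindler inequality, applied to the functions $e^{h-U}$, $e^{-f-U}$ and $e^{-U}$ on $m+L$, now gives $\mathbf Ee^h\cdot\mathbf Ee^{-f}\le1$. As $\mathbf Ee^h\ge e^{\mathbf Eh}$, the first claim follows.

Taking $f=t\operatorname{Re}w^*u$ and letting $t\to0$, we see that the variance of $\operatorname{Re}w^*u$ is at most $16\|w\|^2$. The same holds for the imaginary part, which gives the first bound in (2.3.1). Finally, $z=2x-u+\xi$, and $w^*x=w^*m$ for $w\in\ker B$. The second bound follows from the first and (2.2.3). ∎

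The next lemma is a form of the Hanson–Wright inequality. We include the usual proof by decoupling, cf. [RV13].

**(2.4) Lemma.** *Let $\xi$ have independent coordinates and satisfy (2.2.3). Let $b\in\mathbb C^n$, let $0\preceq K\preceq I/20$, and put $W=(\xi+b)^*K(\xi+b)$. Then*
$$\ln\mathbf Ee^{-W}\le-\mathbf EW+6\|Kb\|^2+O(\|K\|_F^2).$$

*Proof.* If $\|M\|\le1/2$ and $\zeta$ is an independent standard Gaussian vector, then
$$\mathbf Ee^{\|M\xi\|^2}=\mathbf Ee^{2\operatorname{Re}\zeta^*M\xi}\le\mathbf Ee^{2\|M^*\zeta\|^2}=\det(I-2MM^*)^{-1}\le e^{4\|M\|_F^2}.\tag{2.4.1}$$
In particular, $\mathbf E|\xi_j|^4=O(1)$. Write $W-\mathbf EW=W_1+W_2+W_3$, where
$$W_1=2\operatorname{Re}(Kb)^*\xi,\qquad W_2=\sum_jK_{jj}\bigl(|\xi_j|^2-\mathbf E|\xi_j|^2\bigr),\qquad W_3=\sum_{i\ne j}K_{ij}\bar\xi_i\xi_j.$$
By (2.2.3), we have $\ln\mathbf Ee^{-3W_1}\le18\|Kb\|^2$. Independence and the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give $\ln\mathbf Ee^{-3W_2}=O(\sum_jK_{jj}^2)$.

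For $J\subset\{1,\dots,n\}$, let $K^J$ be obtained from $K$ by keeping the entries with $i\in J$, $j\notin J$ and replacing the others by $0$. Then $W_3$ is the average of $4\operatorname{Re}\xi^*K^J\xi$ over all $J$. We integrate first over the coordinates in $J$ and then apply (2.4.1) with $M=\sqrt{72}\,K^J$:
$$\mathbf Ee^{-12\operatorname{Re}\xi^*K^J\xi}\le\mathbf Ee^{72\|K^J\xi\|^2}\le e^{288\|K\|_F^2}.$$
By convexity, the same bound holds for $\mathbf Ee^{-3W_3}$. Hölder's inequality with exponents $3,3,3$ completes the proof. ∎

We can now bound the variance of the importance sampling weight.

**(2.5) Lemma.** *Let $z$ be as in Section 2.2. Let $K\succeq0$ satisfy $KB=0$ and have eigenvalues $\kappa_1,\dots,\kappa_n$. Let $c\in\mathbb C^n$ satisfy $\|K^{1/2}(\mathbf Ez-c)\|\le1$. Put*
$$W=(z-c)^*K(z-c)\qquad\text{and}\qquad\omega=\sum_{i=1}^n\frac{\kappa_i\ln(1+\kappa_i)}{1+\kappa_i}.$$
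*Then*
$$\mathbf Ee^{-2W}\le e^{O(1+\omega)}\bigl(\mathbf Ee^{-W}\bigr)^2.$$

*Proof.* Call $\kappa_i$ *small* if $\kappa_i\le1/40$ and *large* otherwise. Let $H$ be obtained from $K$ by doubling the small eigenvalues and replacing the large ones by $0$. Put $Y=(z-c)^*H(z-c)$. Then $Y\le2W$, $HB=0$ and $\|H\|\le1/20$.

First we bound $\mathbf Ee^{-Y}$ from above. Since $z=2x-u+\xi$ and $Hx=Hm$, we have
$$Y=(\xi+b)^*H(\xi+b),\qquad\text{where}\quad b=2m-c-u.$$
Lemma 2.4, applied conditionally on $x$, gives $\ln\mathbf E(e^{-Y}\mid x)\le-f(u,v)+O(\|H\|_F^2)$, where
$$f(u,v)=\mathbf E(Y\mid x)-6\|Hb\|^2=b^*(H-6H^2)b+\sum_jH_{jj}(1+v_j).$$
As $0\preceq H-6H^2\preceq H$ and these matrices commute, $f$ is convex and $\|\nabla f\|^2\le4\|Hb\|^2+\|H\|_F^2$. By (2.3.1),
$$\mathbf E\|Hb\|^2\le\|H(\mathbf Ez-c)\|^2+32\|H\|_F^2\le1+32\|H\|_F^2.$$
Hence Lemma 2.3 yields
$$\ln\mathbf Ee^{-2W}\le\ln\mathbf Ee^{-Y}\le-\mathbf EY+O(1+\|H\|_F^2).\tag{2.5.1}$$

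Next we bound $\mathbf Ee^{-W}$ from below. Let $\zeta_1,\dots,\zeta_n$ be the coordinates of $z-c$ in a common orthonormal eigenbasis of $K$ and $B$. Let $\beta_i$ be the corresponding eigenvalues of $B$, so that $\beta_i=0$ whenever $\kappa_i>0$. By (2.2.2), the density of $\zeta$ has the form
$$|p(\zeta)|^2\exp\Bigl(-\sum_i\frac{|\zeta_i|^2}{1+\beta_i}\Bigr),$$
where $p(\zeta)=\sum_\alpha p_\alpha\zeta^\alpha$ is an entire function. Averaging over the arguments of the $\zeta_i$ replaces $|p|^2$ by $\sum_\alpha|p_\alpha|^2|\zeta^\alpha|^2$.

Thus the joint law of the variables $|\zeta_i|^2$ with $\kappa_i>0$ is a mixture, over multi-indices $\alpha$, of products of gamma distributions with scale $1$ and means $\alpha_i+1$. Jensen's inequality for the random index $\alpha$ gives
$$\ln\mathbf Ee^{-W}=\ln\mathbf E\prod_i(1+\kappa_i)^{-\alpha_i-1}\ge-\sum_i\ln(1+\kappa_i)\,\mathbf E|\zeta_i|^2.$$
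The small eigenvalues contribute at most $\frac12\mathbf EY$ to the last sum. For the large ones, we use $\mathbf E|\zeta_i|^2\le34+|\mathbf E\zeta_i|^2$, which follows from (2.3.1), and the assumption $\sum_i\kappa_i|\mathbf E\zeta_i|^2\le1$. We get
$$2\ln\mathbf Ee^{-W}\ge-\mathbf EY-2-68\sum_{\kappa_i\text{ large}}\ln(1+\kappa_i).\tag{2.5.2}$$

When we subtract (2.5.2) from (2.5.1), the term $\mathbf EY$ cancels. Both $\|H\|_F^2=4\sum_{\kappa_i\text{ small}}\kappa_i^2$ and the sum in (2.5.2) are $O(\omega)$, and the lemma follows. ∎

For a positive definite matrix $A$ with eigenvalues $\lambda_i$, define
$$\omega(A)=\sum_{\lambda_i<1}(1-\lambda_i)\ln\frac1{\lambda_i}.$$
Whenever several random estimates are used below, we make all of them correct with high probability by taking medians of repeated runs.

**(2.6) Lemma.** *Let $A\preceq2I$ be positive definite and let $m\in\mathbb C^n$. Then $Q_A(m)$ can be approximated within relative error $\epsilon$ in $e^{O(\omega(A))}(n/\epsilon)^{O(1)}$ operations.*

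*Proof.* Applying $t\mapsto t_+$ to eigenvalues, define $B=(A-I)_+$ and $K=(A^{-1}-I)_+$. Then
$$0\preceq B\preceq I,\qquad KB=0,\qquad A^{-1}=(I+B)^{-1}+K.$$
The number $\omega$ of Lemma 2.5 equals $\omega(A)$, and $\Lambda=1+68\|K\|$ is at most $e^{O(1+\omega)}$.

For $s$ in the range of $K$, put
$$m_s=m-K^{1/2}s\qquad\text{and}\qquad W_s=\|K^{1/2}(z-m)-s\|^2.$$
Since $(I+B)^{-1}K^{1/2}=K^{1/2}$, expanding the squares gives
$$(z-m_s)^*(I+B)^{-1}(z-m_s)+W_s=(z-m)^*A^{-1}(z-m)+s^*(I+K)s.$$
Therefore, by (2.2.2),
$$Q_A(m)=\frac{\det(I+B)}{\det A}\,e^{s^*(I+K)s}\,Q_{I+B}(m_s)\;\mathbf E_{m_s}e^{-W_s}.\tag{2.6.1}$$

We choose $s$ so that Lemma 2.5 applies. Consider the following map of the range of $K$ to itself:
$$\Psi(s)=K^{1/2}(\mathbf E_{m_s}z-m)-s=K^{1/2}\,\mathbf E_{m_s}g-(I+K)s.$$
We need $\|\Psi(s)\|\le1$. Up to normalization, the density of $z$ depends on $s$ through the factor $\exp(-2\operatorname{Re}s^*K^{1/2}z)$. Hence the real derivative of $\Psi$ is $-(I+2\Sigma_s)$, where $\Sigma_s$ is the real covariance operator of $K^{1/2}z$. By (2.3.1), the eigenvalues of $I+2\Sigma_s$ lie in $[1,\Lambda]$.

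Suppose that we know $\Psi(s)$ up to an error $r$ in the range of $K$, and let $s'=s+(\Psi(s)+r)/\Lambda$. Integrating the derivative from $s$ to $s'$, we get
$$\|\Psi(s')\|\le(1-1/\Lambda)\|\Psi(s)\|+\|r\|.$$
Since $|g_j|\le1/2$, averaging over $(n\Lambda)^{O(1)}$ samples of $x$ achieves $\|r\|\le1/(2\Lambda)$. For the same reason, $\|\Psi(0)\|\le\sqrt{n\Lambda}/2$. Starting from $0$, after $\lceil\Lambda\ln(n\Lambda)\rceil$ steps we reach a point $s$ with $\|\Psi(s)\|\le1$.

Now Lemma 2.5 applies, with $m_s$ in place of $m$ and any $c$ such that $K^{1/2}(c-m)=s$. By Chebyshev's inequality, the average of $N=e^{O(1+\omega)}\epsilon^{-2}$ independent samples of $e^{-W_s}$ approximates its mean within relative error $\epsilon/3$. It suffices to draw each sample within total variation distance $1/(100N)$. We approximate $Q_{I+B}(m_s)$ within relative error $\epsilon/3$ as in Section 2.2 and substitute both estimates into (2.6.1). ∎

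**(2.7) Proof of Theorem 1.1.**

*Large eigenvalues.* Suppose first that $A$ is positive definite and has $r$ eigenvalues greater than $2$. Let $T=(A-2I)_+$. Then $A-T\preceq2I$ is positive definite, $\omega(A-T)=\omega(A)$, and by (2.1.1),
$$\operatorname{per}A=\int Q_{A-T}(m)\,d\mu_T(m).$$
This is a Gaussian integral of a non-negative polynomial of degree at most $2n$ in $2r$ real variables. The Gauss–Hermite formula with $n+1$ nodes in each variable computes it exactly and has positive weights. Applying Lemma 2.6 at each node, we approximate $\operatorname{per}A$ in
$$(n+1)^{2r}e^{O(\omega(A))}(n/\epsilon)^{O(1)}\tag{2.7.1}$$
operations. It remains to deal with eigenvalues that are zero or close to zero.

*Small diagonal entries.* Let $A$ be as in the theorem. If some $a_{jj}=0$, then $\operatorname{per}A=0$. Otherwise, let $J=\{j:a_{jj}<1/4\}$, and let $P$ be the orthogonal projection onto the span of the eigenvectors with eigenvalues below $1/2$. Since $A\succeq(I-P)/2$, we have $P_{jj}>1/2$ for $j\in J$. Hence $|J|\le2k$.

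For each $j\in J$, multiply the $j$-th row and column by a positive number so that $1/4\le a_{jj}\le1$. The permanent changes by a known factor. The old and new matrices share a principal submatrix of size $n-|J|$. By Cauchy interlacing, their eigenvalues in increasing order satisfy $\lambda_i\le\lambda'_{i+|J|}$ and $\lambda'_i\le\lambda_{i+|J|}$. So the new parameters are at most $5k$ and $F+2k$.

We may therefore assume that all $a_{jj}\ge1/4$, and we define $P$ for this matrix. By (2.1.2), for $t\ge0$,
$$\operatorname{per}(A+tI)=\sum_{J\subset\{1,\dots,n\}}t^{n-|J|}\operatorname{per}A_J\le(1+4t)^n\operatorname{per}A.\tag{2.7.2}$$

*Small eigenvalues.* The polynomial $p(t)=\operatorname{per}(A+tP)$ has non-negative coefficients. By (2.7.2) and monotonicity, $p(t)\le e^{4nt}p(0)$ for $t\ge0$. We find $p(0)$ by extrapolation. Let
$$d=\lceil\log_4(2e^5/\epsilon)\rceil\qquad\text{and}\qquad\theta=\frac1{4nd}.$$
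For $0\le t\le d\theta$, the Taylor expansion at $t$ gives
$$0\le p^{(d)}(t)\le d!\,n^d\,p(t+1/n)\le d!\,n^de^5p(0).$$
The mean value theorem for finite differences then shows that
$$\Bigl|p(0)-\sum_{j=1}^d(-1)^{j-1}\binom djp(j\theta)\Bigr|\le\theta^dd!\,n^de^5p(0)\le4^{-d}e^5p(0)\le\frac\epsilon2p(0).$$
Since $p(j\theta)\le e\,p(0)$, it suffices to approximate each of $p(\theta),\dots,p(d\theta)$ within relative error $2^{-d}\epsilon/6$.

For $1\le j\le d$, the matrix $A+j\theta P$ is positive definite, has at most $k$ eigenvalues above $2$, and satisfies
$$\omega(A+j\theta P)\le k\ln(4nd)+2F.$$
By (2.7.1), the total cost is $(nd)^{O(k)}e^{O(F)}(n/\epsilon)^{O(1)}$. Finally, $d^l\le l!\,e^d$ for every integer $l\ge0$, and $k\le n$. Hence $d^{O(k)}\le n^{O(k)}(2/\epsilon)^{O(1)}$, which completes the proof. ∎

*Remark on precision.* For rational input, the scaling factors above can be taken rational. After scaling, (2.7.2) and monotonicity show that passing to a positive semidefinite matrix at distance $\eta\le1/(8n)$ in the operator norm changes the permanent by a factor $1+O(n\eta)$. So an approximate spectral decomposition suffices. We round eigenvalues that are very close to $[1/2,2]$ into that interval, so that $k$ does not increase. The remaining steps involve only matrices with eigenvalues at least $\theta$, and Lipschitz constants at most exponential in a polynomial of the input length. Polynomially many bits per number therefore suffice.

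We turn to the lower bound, for which we need two more lemmas.

**(2.8) Lemma.** *Let $P$ be the orthogonal projection onto a $d$-dimensional subspace $L\subset\mathbb C^N$, let $\beta>0$, and let*
$$M=\max_{x\in L}\ e^{-\|x\|^2/\beta}\prod_{j=1}^N(1+|x_j|^2).$$
*Then $M\le\operatorname{per}(I+\beta P)\le e(N+1)^dM$.*

*Proof.* Let $G(x)=\prod_j(1+|x_j|^2)$. By (2.2.1), the permanent equals $\int G\,d\mu_{\beta P}$. For $m\in L$, a shift of the variable gives
$$\int G\,d\mu_{\beta P}=e^{-\|m\|^2/\beta}\int G(m+x)\bigl|e^{-m^*x/\beta}\bigr|^2d\mu_{\beta P}(x)\ge e^{-\|m\|^2/\beta}G(m).$$
The inequality holds because the integrand is a sum of squared moduli of entire functions, and the measure is invariant under $x\mapsto e^{it}x$.

For the upper bound, put $r=1+1/N$. For $x\in L$, we have
$$G(x)\le r^NG(x/\sqrt r)\le eM\exp\bigl(\|x\|^2/(\beta r)\bigr).$$
The integral of the last exponential is $(1-1/r)^{-d}=(N+1)^d$. ∎

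**(2.9) Lemma.** *There are absolute constants $0<\rho,\eta<1$ such that from a 3-CNF formula with $s\ge1$ clauses one can construct in polynomial time rational linear forms $\ell_1,\dots,\ell_R$, where $R=O(s\ln^{O(1)}(s+2))$, with the following properties.*

1. *If the formula is satisfiable, then $|\ell_1(X)|=\dots=|\ell_R(X)|=1$ for some complex vector $X$.*
2. *Otherwise, for every complex vector $X$, at least $\rho R$ of the forms satisfy $\bigl||\ell_j(X)|^2-1\bigr|\ge\eta$.*

*Proof.* We use the PCP theorem with quasi-linear size [Di07]. It transforms the formula, in polynomial time, into a 3-CNF formula with $O(s\ln^{O(1)}(s+2))$ clauses. The new formula is satisfiable if the original one is. Otherwise, every assignment violates at least a fixed positive fraction of its clauses.

Replace each clause $a\vee b\vee c$ by two constraints, requiring that the literals in each of the triples $(a,b,y)$ and $(\neg y,c,y_0)$ are not all equal. Here $y$ is a new variable for the clause, and $y_0$ is a new variable common to all clauses. Negating all variables preserves the constraints, so we may assume that $y_0$ is false. Then the two constraints can be satisfied by a choice of $y$ exactly when the clause holds. Thus satisfiability and a constant gap are preserved.

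Introduce a complex coordinate $X_a$ for each Boolean variable $a$, and one more coordinate $X_0$. Put $X_{\neg a}=-X_a$. For each constraint $(a,b,c)$, list the eight forms
$$X_0,\quad X_a,\quad X_b,\quad X_c,\quad\frac{3X_a+4X_0}5,\quad\frac{3X_b+4X_0}5,\quad\frac{3X_c+4X_0}5,\quad X_a+X_b+X_c.$$
The first seven have modulus $1$ if and only if $|X_0|=1$ and $X_a,X_b,X_c\in\{\pm iX_0\}$. In that case, the last one has modulus $1$ if and only if the three signs are not all equal. This proves Part (1).

By compactness, there is $0<\eta<1$ with the following property. If all eight squared moduli are within $\eta$ of $1$, then the imaginary parts of $X_a\overline{X_0}$, $X_b\overline{X_0}$, $X_c\overline{X_0}$ are non-zero and not all of the same sign. Given $X$, declare a variable $a$ true when $\operatorname{Im}X_a\overline{X_0}>0$. Every constraint violated by this assignment has a form with $\bigl||\ell_j(X)|^2-1\bigr|\ge\eta$, and Part (2) follows. ∎

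**(2.10) Proof of Theorem 1.3.** Let $\lambda_1\ge\dots\ge\lambda_n>0$ and $\sigma=\sigma(\lambda)$. Apply Lemma 2.9 to the formula. Since $1\le S\le n$ and $\ln n\ge\ln3>1$, we have $R\le S\ln^{O(1)}n$. For any absolute constant $c_0>0$, we can therefore choose $\gamma$ so large that
$$R,\ S\ \le\ c_0\,\sigma/\ln^2n.\tag{2.10.1}$$
We take $c_0$ small enough for the estimates below.

*Choosing eigenvalues.* Let $t=\lambda_{\lceil\sigma/2\rceil}/2$. At least $\sigma/2$ eigenvalues are at least $2t$, and fewer than $\sigma/2$ exceed $2t$. Let $\delta_1\ge\delta_2\ge\cdots$ be the positive numbers among $1-\lambda_i/t$. By the definition of $\sigma$,
$$\frac\sigma2\le\sum_j\delta_j^2\le(1+\ln n)\max_jj\delta_j^2.$$
Choose $j$ attaining the maximum and put $\delta=\delta_j\in(0,1)$. Then $j\ge j\delta^2\ge\sigma/(4\ln n)\ge R$. Let $N$ be the largest multiple of $R$ not exceeding $j$. The $N$ smallest eigenvalues are at most $(1-\delta)t$, and
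$$N\delta^2\ge\frac{\sigma}{8\ln n}.\tag{2.10.2}$$

*The gap.* Repeat each form $N/R$ times, and let $L\subset\mathbb C^N$ be the image of the resulting linear map. Its dimension $d$ is at most $R\le\sigma/2$, and the orthogonal projection $P$ onto $L$ is a rational matrix. Let
$$\beta=1+\delta\qquad\text{and}\qquad\psi(a)=\ln(1+a)-a/\beta\quad(a\ge0).$$
The concave function $\psi$ has its maximum at $a=\delta$, and $\psi''\le-1/9$ on $[0,2]$. Hence
$$\psi(a)\le\psi(\delta)-\eta^2\delta^2/18\qquad\text{whenever}\quad|a-\delta|\ge\eta\delta.$$
The number $M$ of Lemma 2.8 is the maximum of $\exp\sum_i\psi(|x_i|^2)$ over $x\in L$. Put $M_0=e^{N\psi(\delta)}$, and apply Lemma 2.9 to $x/\sqrt\delta$. We obtain
$$\begin{aligned}\operatorname{per}(I+\beta P)&\ge M_0&&\text{if the formula is satisfiable},\\ \operatorname{per}(I+\beta P)&\le e(N+1)^de^{-\rho\eta^2\delta^2N/18}M_0&&\text{otherwise.}\end{aligned}\tag{2.10.3}$$

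*Obtaining the prescribed spectrum.* Let $D$ be the diagonal matrix of the $N$ smallest $\lambda_i$, and let
$$T=D^{1/2}(I+\beta P)D^{1/2},\qquad\text{so that}\qquad\operatorname{per}T=\det D\cdot\operatorname{per}(I+\beta P).$$
Then $T-D$ is positive semidefinite of rank $d$, and $T\preceq(2+\delta)(1-\delta)tI\preceq2tI$.

Let $\alpha_1\ge\dots\ge\alpha_{N+d}$ consist of the $d$ largest $\lambda_i$, which are at least $2t$, followed by the $N$ smallest. Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $T$. Weyl's inequalities and the bound $\theta_1\le2t$ give
$$\alpha_i\ge\theta_i\ge\alpha_{i+d}\qquad(i=1,\dots,N).$$
By a theorem of Fan and Pall [FP57], these inequalities imply that $T$ is the leading principal submatrix of a real symmetric matrix with eigenvalues $\alpha_1,\dots,\alpha_{N+d}$.

We recall the construction, to see that it is efficient. For $r=0,\dots,d$, consider the list
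$$\max\{\theta_i,\alpha_{i+d-r}\}+(r-2i)\varepsilon_0\qquad(i=1,\dots,N+r),$$
where $\theta_i=-\infty$ for $i>N$ and $\varepsilon_0>0$ is small. Consecutive lists interlace strictly, and the first and last are within $O(n\varepsilon_0)$ of $(\theta_i)$ and $(\alpha_i)$. For consecutive lists $(a_i)$ and $(b_l)$, border the matrix $\operatorname{diag}(a_i)$ with the entries $p_i$ and the corner entry $\sum_l b_l-\sum_i a_i$, where
$$p_i^2=-\frac{\prod_l(a_i-b_l)}{\prod_{l\ne i}(a_i-a_l)}>0.$$
The bordered matrix has eigenvalues $b_l$, with eigenvectors $\bigl((p_i/(b_l-a_i))_i,\,1\bigr)$.

We compose these $d$ explicit orthogonal changes of basis with a diagonalization of $T$. Then we write the result as a product of reflections and round their normal vectors to rational ones. All of this can be done in polynomial time to polynomially many bits of accuracy. We obtain a rational orthogonal matrix $O_1$ such that the leading $N\times N$ submatrix $\widetilde T$ of $A_1=O_1\operatorname{diag}(\alpha_i)O_1^*$ satisfies
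$$\|\widetilde T-T\|\le\lambda_n/(10n).$$
Since $T\succeq\lambda_nI$, monotonicity gives $\frac12\operatorname{per}T\le\operatorname{per}\widetilde T\le2\operatorname{per}T$.

*Conclusion.* Let $A$ be the direct sum of $A_1$ and the diagonal matrix of the unused $\lambda_i$. It is rational and symmetric, and its spectrum is exactly $\lambda$. Put
$$\tau_0=M_0\det D\prod_{i>N}a_{ii}.$$
We apply (2.1.2) to $A_1$ and use (2.10.2) and (2.10.3). If the formula is satisfiable, then $\operatorname{per}A\ge\tau_0/2$. Otherwise,
$$\operatorname{per}A\le2e\,(2n)^d(N+1)^d\exp\Bigl(-\frac{\rho\eta^2\sigma}{144\ln n}\Bigr)\tau_0\le\frac14e^{-S}\tau_0.$$
The last inequality follows from $d\le R$ and (2.10.1), provided $c_0$ is small enough. We output $A$ and a rational $\tau$ between $\tau_0/4$ and $\tau_0/2$. ∎
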